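\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\score}{\mathsf{s}_\theta}
\newcommand{\esm}{\mathcal{L}_{\mathrm{ESM}}}
\newcommand{\ism}{\mathcal{L}_{\mathrm{ISM}}}

\title{A Change-of-Variables Perspective on the Likelihood Bound\\ of Diffusion-Based Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
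\maketitle

\begin{abstract}
Score matching trains a diffusion-based generative model by raising a lower bound on its log-likelihood.
\citet{huang2021} obtained this fact from a continuous-time evidence lower bound, which they derived from the Fokker-Planck equation, the Feynman-Kac formula and the Girsanov theorem.
The shortest known alternative applies It\^o's formula to the logarithm of the model density.
We prove the bound without any of these four tools.
Two ordinary changes of variables and Jensen's inequality suffice: the flow of an ODE produces the divergence term, and a translation of finitely many Gaussian vectors produces the quadratic term.
The proof takes about a page, allows singular diffusion coefficients and non-Markovian inference, and never differentiates the model density.
The score matching identity for the whole family of plug-in reverse SDEs then follows by expanding a square and integrating by parts.
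\end{abstract}

\section{Introduction}

The likelihood of a generative model is easy to describe when the model is an invertible map applied to noise, since it is then given by the change-of-variables formula.
Continuous-time normalizing flows are of this kind \citep{chen2018}.
Diffusion-based models \citep{sohl2015,ho2020,song2021sde} inject fresh noise throughout generation, and their likelihood is intractable.
They are usually trained by score matching \citep{hyvarinen2005}.

The main theorem of \citet{huang2021} explains why this works.
It gives a continuous-time evidence lower bound (CT-ELBO) on the log-density of a generative stochastic differential equation (SDE), and shows that for the plug-in reverse SDEs the average of this bound is a constant minus a multiple of the score matching loss.\footnote{These are their Theorems 3 and 6, the latter with its unabridged form in their appendix. They correspond to Theorems \ref{thm:elbo} and \ref{thm:score} below.}
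Their proof writes a partial differential equation for the density, represents its solution by Feynman-Kac, and changes measure on path space by Girsanov.
\citet{berner2024} replace the last two steps by a verification argument from stochastic control.
That argument is brief, but it rests on It\^o calculus and on the density being a positive classical solution of the Fokker-Planck equation.
Yet the bound itself contains no derivative of the density and no stochastic integral with a random integrand.

In this paper we prove the bound without introducing either.
We first freeze the noise, which turns the generative SDE into a normalizing flow whose density is a continuous function of the noise path (Section \ref{sec:density}).
Continuity lets us replace the path by a polygon, and for a polygon the bound is Jensen's inequality after a translation of Gaussian vectors (Section \ref{sec:inference}).
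We then specialize to score matching (Section \ref{sec:score}).
Both ingredients have precedents, which we discuss in Section \ref{sec:related}.
Our contribution is to combine them into a complete proof that needs only Liouville's formula and elementary probability.

\paragraph{Notation:}
Following \citet{huang2021}, the generative process is $X_t$ and the inference process is $Y_s$.
Both run from $0$ to $T$, and time $s$ corresponds to time $t=T-s$.
Their driving Brownian motions in $\R^n$ are $B$ and $\hat B$.
The symbols $\nabla$, $\nabla\cdot$ and $H$ denote the spatial gradient, divergence and Hessian, a colon denotes the Frobenius inner product, and $\|v\|_\Lambda^2=v^\top\Lambda v$.
We write $\gC$ for the space of continuous paths $w:[0,T]\to\R^d$ with $w_0=0$, under the uniform norm.

\section{Background}
\label{sec:background}

The generative model is the solution of
\begin{equation}
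\dd X=\mu(X,t)\,\dd t+\sigma(t)\,\dd B_t,\qquad X_0\sim p_0\ \text{ independent of } B.
\label{eq:gen}
\end{equation}
As in \citet{huang2021}, the diffusion coefficient does not depend on position. It may be singular, or zero.

\begin{assmp}[\textbf{Model}]
\label{as:model}
The density $p_0$ on $\R^d$ and the function $\sigma:[0,T]\to\R^{d\times n}$ are continuous.
The drift $\mu$ and its spatial Jacobian are continuous on $\R^d\times[0,T]$, and $\|\mu(x,t)\|\le C(1+\|x\|)$.
\end{assmp}

For inference, let $\hat B$ be a Brownian motion with respect to some filtration $(\gF_s)$.
We call an $\R^n$-valued process $a$ \emph{admissible} if it is progressively measurable and $\E\int_0^T\|a_s\|^2\,\dd s<\infty$.
It may depend on the datum $x$, on the entire past, and on auxiliary randomness.
The inference SDE is
\begin{equation}
\dd Y=\big(-\mu(Y,T-s)+\sigma(T-s)a_s\big)\,\dd s+\sigma(T-s)\,\dd\hat B_s,\qquad Y_0=x,
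\label{eq:inf}
\end{equation}
and the CT-ELBO is
\begin{equation}
\gE^\infty:=\E\left[\log p_0(Y_T)-\int_0^T\nabla\cdot\mu(Y_s,T-s)\,\dd s-\frac12\int_0^T\|a_s\|^2\,\dd s\right].
\label{eq:elbo}
\end{equation}
Our goal is to show that $\gE^\infty$ is at most the log-density of $X_T$ at $x$.

Score-based models start instead from a fixed noising process
\begin{equation}
\dd Y=f(Y,s)\,\dd s+g(s)\,\dd\hat B_s,
\label{eq:noising}
\end{equation}
with marginal densities $q(\cdot,s)$, where $q(\cdot,0)$ is the data density.
A network $\score(y,s)$ is fitted to the score $r:=\nabla\log q$.
With the weight $\Lambda:=gg^\top$, the explicit and implicit score matching losses at time $s$ are
\[
\esm=\E_q\left[\tfrac12\|\score-r\|_\Lambda^2\right],\qquad
\ism=\E_q\left[\tfrac12\|\score\|_\Lambda^2+\nabla\cdot(\Lambda\score)\right].
\]
We return to them in Section \ref{sec:score}.

\section{Marginal density along a frozen noise path}
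\label{sec:density}

Since the noise is additive, we can run the model backward along any fixed path.
For $x\in\R^d$ and $w\in\gC$, let $y=y(x,w)$ solve
\begin{equation}
y_s=x-\int_0^s\mu(y_u,T-u)\,\dd u+w_s,
\label{eq:path}
\end{equation}
and define
\begin{equation}
G(x,w):=p_0(y_T)\exp\left(-\int_0^T\nabla\cdot\mu(y_s,T-s)\,\dd s\right).
\label{eq:G}
\end{equation}
The difference $v=y-w$ solves the ordinary differential equation $\dot v_s=-\mu(v_s+w_s,T-s)$.
Under Assumption \ref{as:model}, the basic theory of such equations \citep[Chapter V]{hartman2002} gives two facts.
\begin{enumerate}
\item[(i)] The solution exists on $[0,T]$, is unique, and depends continuously on $(x,w)$ in the uniform norm. Hence $G$ is continuous.
\item[(ii)] For fixed $w$, the map $x\mapsto y_T(x,w)$ is a $C^1$ diffeomorphism of $\R^d$, and its Jacobian determinant is the exponential in \eqref{eq:G}. This is \emph{Liouville's formula}.
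\end{enumerate}
Thus $G(\cdot,w)$ is the density of a normalizing flow. It remains to average over the noise
\[
W_s:=\int_0^s\sigma(T-u)\,\dd\hat B_u ,
\]
which is a continuous centered Gaussian process with independent increments.

\begin{lem}[\textbf{Mixture of flows}]
\label{lem:flow}
The function $\bar p(x):=\E[G(x,W)]$ is a density of $X_T$.
\end{lem}

This is the representation that \citet{huang2021} obtain from Feynman-Kac.
All proofs for this section and the next are in Appendix \ref{app:proofs}.

\section{Inference by translating the noise}
\label{sec:inference}

The inference SDE is equation \eqref{eq:path} driven by a translated path:
\begin{equation}
Y=y(x,W+A),\qquad A_s:=\int_0^s\sigma(T-u)a_u\,\dd u .
\label{eq:translate}
\end{equation}
The first two terms of \eqref{eq:elbo} are therefore $\E[\log G(x,W+A)]$, and we need only bound the effect of the translation.

Suppose first that the noise consists of finitely many Gaussian increments, each translated by an amount known before it is drawn.
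Then the translations can be undone one at a time, by substitution in an ordinary integral.
To reach this situation we cut time into $L$ steps and \emph{apply the drift $a$ one step late}.
The delay does not increase the cost $\int\|a\|^2$, and its effect on the path vanishes as $L\to\infty$.

\begin{lem}[\textbf{Cost of a translation}]
\label{lem:shift}
Let $a$ be admissible, and let $\Gamma:\gC\to[0,\infty)$ be continuous with $\E[\Gamma(W)]<\infty$.
Then $\log\Gamma(W+A)$ has integrable positive part, and
\begin{equation}
\E[\log\Gamma(W+A)]-\frac12\,\E\int_0^T\|a_s\|^2\,\dd s\ \le\ \log\E[\Gamma(W)].
\label{eq:shift}
\end{equation}
\end{lem}

Taking $\Gamma=G(x,\cdot)$ gives the main theorem.

\begin{thm}[\textbf{Continuous-time ELBO}]
\label{thm:elbo}
Under Assumption \ref{as:model}, $X_T$ has a density $p(\cdot,T)$.
At every point $x$ where this density is continuous, and for every admissible $a$, the expectation \eqref{eq:elbo} is well defined in $[-\infty,\infty)$ and
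\[
\log p(x,T)\ \ge\ \gE^\infty .
\]
Whether or not the density is continuous, the same holds for all $x$ outside a Lebesgue null set that does not depend on $a$.
\end{thm}

\begin{rmk}[\textbf{Hypotheses}]
The original theorem is a special case.
Assumption \ref{as:model} spells out the usual conditions under which its SDEs, its divergence term and the Feynman-Kac formula \citep[Section 5.7]{karatzas1991} make sense.
Its measure $\mathbb Q$, with the Brownian motion $\hat B$ and the drift $a$, is an instance of the setting of Section \ref{sec:background}.
Square integrability of $a$ is used there too, to give $\int a\cdot\dd\hat B$ mean zero.
We drop Novikov's condition, and the requirement that $p$ be a $C^{2,1}$ function of polynomial growth.
For example, a Laplace prior with $\mu=0$ and noise in only one of two coordinates is covered, although its density is not differentiable at any time.
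\end{rmk}

\begin{rmk}[\textbf{Discretization}]
Only the noise is discretized, and the drift is always integrated exactly.
This is why the limit $L\to\infty$ requires continuity of $G$ and no Taylor expansion.
If $\sigma=0$ and $a=0$ there is nothing to discretize, and $\gE^\infty=\log\bar p(x)$ is the exact likelihood of a continuous-time flow.
\end{rmk}

\section{Score matching and the plug-in family}
\label{sec:score}

Let $f$ and $\score$ satisfy the conditions imposed on $\mu$, and let $g$ be continuous.
The plug-in reverse SDE of \citet{song2021sde} is \eqref{eq:gen} with $\mu=\Lambda\score-f$ and $\sigma=g$, both evaluated at time $T-t$.
The choice $a_s=g^\top\score(Y_s,s)$ turns \eqref{eq:inf} into the noising process \eqref{eq:noising} started at $x$, and it is admissible by linear growth.
Theorem \ref{thm:elbo} now reads
\begin{equation}
\log p(x,T)\ge\E\left[\log p_0(Y_T)-\int_0^T\Big(\tfrac12\|\score\|_\Lambda^2+\nabla\cdot(\Lambda\score-f)\Big)\dd s\ \Big|\ Y_0=x\right].
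\label{eq:ism-bound}
\end{equation}
Apart from terms free of $\theta$, the average of the right side over the data is $-\int_0^T\ism\,\dd s$.

\citet{huang2021} extend this to a family of generative and inference pairs indexed by $\lambda<1$:
\begin{align}
\dd X&=\big((1-\tfrac\lambda2)\Lambda\score-f\big)\,\dd t+\sqrt{1-\lambda}\,g\,\dd B_t, \label{eq:gen-lambda}\\
\dd Y&=\big(f-\tfrac\lambda2\Lambda r\big)\,\dd s+\sqrt{1-\lambda}\,g\,\dd\hat B_s . \label{eq:inf-lambda}
\end{align}
Started from the data, \eqref{eq:inf-lambda} has a solution with the same marginals $q$ as \eqref{eq:noising} (see Appendix \ref{app:score}), and we use this solution.
Write $p_\lambda$ for the density of \eqref{eq:gen-lambda} and $\gE^\infty_\lambda$ for the CT-ELBO of the pair.
The next assumption makes the score and the losses well defined.

\begin{assmp}[\textbf{Finite losses}]
\label{as:loss}
For $0<s<T$ the density $q(\cdot,s)$ is positive and $C^1$. Moreover $\log p_0$ is integrable under $q(\cdot,T)$, and
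\[
\int_0^T\E_q\left[\|f\|+|\nabla\cdot f|+\|\score\|_\Lambda^2+|\nabla\cdot(\Lambda\score)|+\|r\|_\Lambda^2\right]\dd s<\infty .
\]
\end{assmp}

\begin{thm}[\textbf{Plug-in ELBO and score matching}]
\label{thm:score}
Let $\lambda<1$ and $\kappa:=\lambda^2/(4(1-\lambda))$.
Under the assumptions above, for $q(\cdot,0)$-almost every $x$,
\[
\log p_\lambda(x,T)\ \ge\ \gE^\infty_\lambda=\E\left[\log p_0(Y_T)-\int_0^T c_\lambda(Y_s,s)\,\dd s\ \Big|\ Y_0=x\right],
\]
where
\begin{equation}
c_\lambda:=\tfrac12\|\score\|_\Lambda^2+\nabla\cdot(\Lambda\score-f)
-\tfrac\lambda2\left[\nabla\cdot(\Lambda\score)+\score^\top\Lambda r\right]
+\tfrac\kappa2\|\score-r\|_\Lambda^2 .
\label{eq:c}
\end{equation}
Averaging over the data,
\begin{equation}
\E_{Y_0}[\gE^\infty_\lambda]
=\E_{Y_0}[\gE^\infty_0]-\kappa\int_0^T\esm\,\dd s
=C_\lambda-(1+\kappa)\int_0^T\ism\,\dd s,
\label{eq:averaged}
\end{equation}
where $C_\lambda$ does not depend on $\score$.
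\end{thm}

Minimizing the score matching loss therefore maximizes all of these averaged bounds at once.
The matrix $g$ need not be diagonal.
As in the original statement, the ODE $\lambda=1$ is excluded.

\section{Related work}
\label{sec:related}

\paragraph{Proofs by change of measure}
\citet{benton2024} extend the Feynman-Kac and Girsanov argument of \citet{huang2021} to general Markov processes.
\citet{song2021ml} obtain \eqref{eq:ism-bound} from time reversal of the noising process, the Girsanov theorem and an entropy identity.
We reverse only the Gaussian noise, and never need the SDE satisfied by a reversed diffusion.

\paragraph{Proofs through the log-density}
The shortest earlier proof we know applies It\^o's formula to $\log p(Y_s,T-s)$ and completes a square.
It is implicit in the variational gap theorem of \citet{huang2021}, and \citet{berner2024} develop it as a verification theorem.
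The computation takes only a few lines once its inputs are granted, and it also gives the gap (Appendix \ref{app:gap}).
The inputs are It\^o's formula, the Fokker-Planck equation, smoothness and positivity of $p$, and a martingale argument to remove a stochastic integral of $\nabla\log p$.
Smoothness must be assumed or taken from parabolic regularity theory, and it can fail under Assumption \ref{as:model}.
The simplification offered here is the removal of all these inputs.
Differentiating a relative entropy along two Fokker-Planck equations \citep{albergo2023} gives averaged bounds, and again uses derivatives of $p$.
The tutorial of \citet{winther2026} also avoids It\^o calculus and the Girsanov theorem, but it is informal by design and takes its continuum limits without proof.

\paragraph{SDEs as random flows}
Solving an SDE one noise path at a time is classical \citep{doss1977,sussmann1978}.
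\citet{hodgkinson2020} use rough paths and piecewise linear noise to treat general SDEs as mixtures of normalizing flows.
\citet[Remark 1]{huang2021} themselves interpret their Feynman-Kac formula as such a mixture, and support this with a discretization sketch.
Lemma \ref{lem:flow} takes their interpretation as the starting point of the proof.

\paragraph{Variational formulas on Wiener space}
Lemma \ref{lem:shift} is the easier half of the formula of \citet{boue1998}.
It is usually deduced from the Girsanov theorem, through an entropy bound going back to \citet{follmer1985}; see \citet[Proposition 1]{lehec2013}, and \citet{hariya2021} for unbounded functionals.
We claim no novelty for the inequality.
Approximation by step drifts is a standard device in that literature, and identity \eqref{eq:undo} below is the elementary discrete-time form of Girsanov's formula, whose one-variable case \citet{huang2021} use as an illustration.
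We prove the lemma in full, so none of these results is assumed.

\section{Conclusion and Discussion}

The CT-ELBO is the log-likelihood of a normalizing flow along a translated noise path, minus the Gaussian cost of the translation.
Proving it in this form needs neither stochastic calculus nor regularity theory for the model density.

The argument relies on additive noise, which is the setting of the original theorem.
When $\sigma$ depends on position, the solution is in general not a continuous function of the noise path.
\citet{huang2021} also prove two companion results that the main theorem does not use, and we do not simplify them.
One is the convergence of the Euler-Maruyama ELBO to the CT-ELBO.
The other is a formula for the variational gap, which involves $\nabla\log p$ and so requires a differentiable density; we record it in Appendix \ref{app:gap}.

\newpage
\appendix

\section{Proofs}
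\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:flow} (Mixture of flows)]
Put $V_s=-\int_{T-s}^T\sigma(t)\,\dd B_t$.
By \eqref{eq:gen}, the path $s\mapsto X_{T-s}$ solves \eqref{eq:path} with $x=X_T$ and $w=V$, so $X_0=y_T(X_T,V)$.
Since $X_0\sim p_0$ is independent of $V$, fact (ii) and the change-of-variables formula show that $X_T$ has conditional density $G(\cdot,V)$ given $V$.
Finally, $V$ and $W$ have the same law, being continuous centered Gaussian processes with the same covariance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift} (Cost of a translation)]
Assume first that $\Gamma$ is bounded above and bounded away from zero.
Let $h=T/L$ and $t_i=ih$, and define the increments and the delayed translations
\[
\xi_i=\hat B_{t_i}-\hat B_{t_{i-1}}\quad(1\le i\le L),\qquad
m_1=0,\qquad m_i=\int_{t_{i-2}}^{t_{i-1}}a_s\,\dd s\quad(2\le i\le L).
\]
Then $m_i$ is $\gF_{t_{i-1}}$-measurable, while $\xi_i$ is independent of $\gF_{t_{i-1}}$ and has the density $\gamma$ of $\mathcal N(0,hI)$.
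For $z=(z_1,\dots,z_L)$, let $\pi(z)\in\gC$ be the polygonal path whose increment over $[t_{i-1},t_i]$ is $\sigma(T-t_i)z_i$.

Set $R=\prod_{i=1}^L\gamma(\xi_i+m_i)/\gamma(\xi_i)$. We claim that
\begin{equation}
\E\big[R\;\Gamma(\pi(\xi+m))\big]=\E\big[\Gamma(\pi(\xi))\big].
\label{eq:undo}
\end{equation}
Indeed, condition on $\gF_{t_{L-1}}$, which fixes everything except $\xi_L$.
The integral over $\xi_L$ has the form $\int\varphi(u+m_L)\gamma(u+m_L)\,\dd u=\int\varphi(u)\gamma(u)\,\dd u$, so $m_L$ disappears along with the last factor of $R$.
Repeating this for $\xi_{L-1},\dots,\xi_1$ proves \eqref{eq:undo}.

Since $\E[\xi_i\cdot m_i]=0$, the Cauchy-Schwarz inequality gives
\[
\E[\log R]=-\sum_{i=1}^L\frac{\E\|m_i\|^2}{2h}\ \ge\ -\frac12\,\E\int_0^T\|a_s\|^2\,\dd s .
\]
Taking logarithms in \eqref{eq:undo} and applying Jensen's inequality, we obtain
\begin{equation}
\log\E\big[\Gamma(\pi(\xi))\big]\ \ge\ \E\big[\log\Gamma(\pi(\xi)+\pi(m))\big]-\frac12\,\E\int_0^T\|a_s\|^2\,\dd s .
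\label{eq:finite}
\end{equation}

As $L\to\infty$, the Riemann sums $\pi(\xi)$ and $\pi(m)$ converge in probability in $\gC$ to $W$ and $A$.\footnote{Let $\delta$ be the modulus of continuity of $\sigma$ at scale $2h$, in the Frobenius norm. The error $\pi(\xi)_{t_k}-W_{t_k}$ is the $k$-th partial sum of independent centered vectors with total variance at most $T\delta^2$, so its maximum over $k$ tends to zero in probability by Kolmogorov's inequality. Also $\|\pi(m)_{t_k}-A_{t_{k-1}}\|\le\delta\int_0^T\|a_s\|\,\dd s$. Uniform continuity of the paths $W$ and $A$ takes care of the remaining times.}
Since $\Gamma$ and $\log\Gamma$ are bounded and continuous, \eqref{eq:finite} becomes \eqref{eq:shift} in the limit.

For general $\Gamma$, apply this to $\varepsilon+\min(\Gamma,k)$ and let $k\to\infty$. Monotone convergence gives
\[
\E\big[\log(\varepsilon+\Gamma(W+A))\big]\le\log\big(\varepsilon+\E[\Gamma(W)]\big)+\frac12\,\E\int_0^T\|a_s\|^2\,\dd s .
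\]
The case $\varepsilon=1$ shows that the positive part of $\log\Gamma(W+A)$ is integrable.
Now drop $\varepsilon$ on the left and let $\varepsilon\to0$ on the right.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:elbo} (Continuous-time ELBO)]
By \eqref{eq:translate} and Lemma \ref{lem:shift} with $\Gamma=G(x,\cdot)$, whenever $\bar p(x)<\infty$ we have
\[
\gE^\infty=\E[\log G(x,W+A)]-\frac12\,\E\int_0^T\|a_s\|^2\,\dd s\ \le\ \log\bar p(x).
\]
By Lemma \ref{lem:flow}, $\bar p=p(\cdot,T)<\infty$ outside a null set.
If $p(\cdot,T)$ is continuous at $x$, choose $x_j\to x$ outside that set.
Fatou's lemma and the continuity of $G$ give $\bar p(x)\le\liminf_j\bar p(x_j)=p(x,T)$.
\end{proof}

\section{The plug-in family}
\label{app:score}

We first justify the choice of solution to \eqref{eq:inf-lambda}.
This step concerns only the fixed noising process, and is not needed for $\lambda=0$.
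Since $\Lambda:H_q=\nabla\cdot(q\Lambda r)$ in the sense of distributions, the marginals of \eqref{eq:noising} satisfy
\[
\partial_sq=-\nabla\cdot(fq)+\tfrac12\Lambda:H_q
=-\nabla\cdot\big((f-\tfrac\lambda2\Lambda r)\,q\big)+\tfrac{1-\lambda}2\Lambda:H_q .
\]
The last expression is the forward equation of \eqref{eq:inf-lambda}.
\citet{huang2021} conclude from this that the marginals agree, and the precise form of that conclusion is the superposition principle \citep[Theorem 2.5]{trevisan2016}.
It states that if a weakly continuous curve of probability measures solves a forward equation in the sense of distributions, and the drift and covariance are integrable against it over space and time, then it is the curve of marginals of a solution of the associated martingale problem, that is, of a weak solution of the SDE.
Assumption \ref{as:loss} supplies the integrability.
When \eqref{eq:inf-lambda} is unique in law, there is no other solution to choose.

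\begin{proof}[Proof of Theorem \ref{thm:score} (Plug-in ELBO and score matching)]
The pair \eqref{eq:gen-lambda}, \eqref{eq:inf-lambda} has the form \eqref{eq:gen}, \eqref{eq:inf} with
\[
\mu=(1-\tfrac\lambda2)\Lambda\score-f,\qquad
\sigma=\sqrt{1-\lambda}\,g,\qquad
a=\frac{g^\top\big((1-\lambda)\score+\frac\lambda2(\score-r)\big)}{\sqrt{1-\lambda}} .
\]
By Assumption \ref{as:loss}, $a$ is admissible conditionally on $Y_0=x$ for $q(\cdot,0)$-almost every $x$, so Theorem \ref{thm:elbo} applies.
Expanding the square,
\[
\tfrac12\|a\|^2=\tfrac12\|\score\|_\Lambda^2-\tfrac\lambda2\score^\top\Lambda r+\tfrac\kappa2\|\score-r\|_\Lambda^2 .
\]
Adding $\nabla\cdot\mu$ gives $c_\lambda$, which proves the first claim.

The square bracket in \eqref{eq:c} equals $\nabla\cdot(q\Lambda\score)/q$.
For almost every $s$, the $C^1$ field $q\Lambda\score$ and its divergence are both integrable.
Testing against cutoffs $\chi(y/k)$ and letting $k\to\infty$ shows that the divergence has integral zero, so
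\begin{equation}
\E_q\left[\nabla\cdot(\Lambda\score)+\score^\top\Lambda r\right]=0 .
\label{eq:ibp}
\end{equation}
Hence $\E_q[c_\lambda]=\E_q[c_0]+\kappa\esm$.
As $Y_s$ has density $q(\cdot,s)$ for every $\lambda$, this is the first equality in \eqref{eq:averaged}.
Identity \eqref{eq:ibp} also gives $\esm=\ism+\frac12\gI$ with $\gI=\E_q\|r\|_\Lambda^2$, as in \citet{hyvarinen2005}.
Since $\E_q[c_0]=\ism-\E_q[\nabla\cdot f]$, the second equality follows with
\[
C_\lambda=\E[\log p_0(Y_T)]+\int_0^T\Big(\E_q[\nabla\cdot f]-\tfrac\kappa2\gI\Big)\dd s . \qedhere
\]
\end{proof}

\section{Variational gap for smooth densities}
\label{app:gap}

Nothing above depends on this appendix.
The computation is that of \citet[Theorem 4]{huang2021}.
We restore a factor $\frac12$ missing from their statement, and add the last step of the proof so that no integrability of $\nabla\log p$ has to be assumed.

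\begin{prop}[\textbf{Variational gap}]
In addition to Assumption \ref{as:model}, suppose that the density $p(\cdot,t)$ of $X_t$ is positive and belongs to $C^{2,1}(\R^d\times[0,T])$.
Let $a$ be admissible and put $z_s=\sigma(T-s)^\top\nabla\log p(Y_s,T-s)$. Then
\[
\log p(x,T)-\gE^\infty=\frac12\,\E\int_0^T\|a_s-z_s\|^2\,\dd s\ \in[0,\infty].
\]
In particular, the bound is tight exactly when $a=z$ almost everywhere.
\end{prop}

\begin{proof}
In terms of $\ell=\log p$, the Fokker-Planck equation of \eqref{eq:gen} is
\[
\partial_t\ell=-\nabla\cdot\mu-\mu\cdot\nabla\ell+\tfrac12\sigma\sigma^\top:H_\ell+\tfrac12\|\sigma^\top\nabla\ell\|^2 .
\]
It\^o's formula therefore gives $\dd\ell(Y_s,T-s)=(\nabla\cdot\mu+a\cdot z-\frac12\|z\|^2)\,\dd s+z\cdot\dd\hat B_s$.
With $M_s=\int_0^s(z-a)\cdot\dd\hat B$, this integrates to
\[
\log p_0(Y_T)-\int_0^T\big(\nabla\cdot\mu+\tfrac12\|a\|^2\big)\dd s-\log p(x,T)
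=\int_0^Ta\cdot\dd\hat B+M_T-\tfrac12\langle M\rangle_T .
\]
The first term on the right has mean zero.
If $\E\langle M\rangle_T<\infty$, so does $M_T$, and the claim follows.
Otherwise put $K=M_T-\frac14\langle M\rangle_T$.
The positive local martingale $\exp(\frac12M-\frac18\langle M\rangle)$ is a supermartingale, so $\E[e^{K/2}]\le1$ and $K$ has integrable positive part.
Then $M_T-\frac12\langle M\rangle_T=K-\frac14\langle M\rangle_T$ has mean $-\infty$, and both sides of the claimed identity are infinite.
\end{proof}

\end{document}
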